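# Limits of Online Control from Rich Observations: Hidden States, Adversarial Noise, Varying Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

Many controllers act on images or other signals whose relation to the physical state is nonlinear and unknown. The standard guarantee for learning such a sensor from a general function class assumes a decodable state, Gaussian noise and a fixed quadratic cost. Online control with a known linear sensor needs none of these assumptions. We determine which of them can be dropped when the sensor is unknown. Specifically, we study $T$ rounds of control of an unknown stable linear system with partial measurements and adversarial disturbances. The measurements can be read only through an unknown decoder in a class $\mathcal F$, and the learner sees only the costs it incurs. The costs are convex, strongly convex in the control, and have Hessians within $\omega$ of a fixed matrix. We show that the minimax regret is
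$$\sqrt{T\log|\mathcal F|}+\omega^2T,$$
up to factors polynomial in the dimension and $\log T$, whenever $T\le|\mathcal F|\le 2^T$ and the dimension is at least logarithmic in $T$. In particular: 1. hidden states and adversarial noise are harmless for a fixed quadratic cost, 2. a small cubic term in the cost forces nearly linear regret until $T$ is of order $|\mathcal F|$, even with known dynamics, a known cost and iid noise, and 3. this jump from $\log|\mathcal F|$ to $|\mathcal F|$ rounds is the largest that convex costs can cause.

## 1 Introduction

Control from cameras usually combines a learned feature extractor with a simple controller. The extractor comes from a very large class, such as a neural network architecture, while the controller acts on a few physical quantities. A useful theory of this pipeline should charge for the extractor as supervised learning does, through the logarithm of the size of its class.

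Mhammedi et al. (2020) gave such a theory for the linear quadratic regulator. In their model, an unknown decoder $f_\star\in\mathcal F$ recovers the state of a stable linear system from each observation. They learn an $\varepsilon$-optimal controller from a number of episodes proportional to $\log|\mathcal F|/\varepsilon^6$. Their analysis needs the whole state to be decodable, the cost to be a fixed quadratic, and the noise to be Gaussian. They single out the noise assumption as an important one to relax.

For linear sensors, far more is known. Regret of order $\sqrt T$ is achievable along one trajectory with partial measurements, adversarial disturbances and changing strongly convex costs, even if only the incurred cost is revealed. This raises the question we address:

> Does online control remain possible with an unknown nonlinear sensor, at a price polynomial in $\log|\mathcal F|$?

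We show that the answer depends on whether the curvature of the cost is constant.

### 1.1 Related Work

**Control from rich observations:** The closest work is Mhammedi et al. (2020). They also prove an exponential lower bound, for a model in which output noise destroys exact decoding. In our hard instances, an exact decoder of the measurement belongs to $\mathcal F$. Dean and Recht (2021) learn a uniformly accurate perception map by nonparametric regression. Tian et al. (2022, 2026) use costs to supervise the learning of a state representation, with linear observations and Gaussian noise. Sekhari et al. (2021) prove exponential lower bounds for agnostic policy search in low-rank MDPs, where neither linear dynamics nor convex costs are available.

**Online control with linear sensors:** Agarwal et al. (2019) established regret bounds under adversarial disturbances, and Simchowitz et al. (2020) treated partial measurements. Gradu et al. (2020) and Cassel and Koren (2020) obtained sublinear regret from cost values alone. Sun et al. (2023) and Suggala et al. (2024) reached $\tilde O(\sqrt T)$ for changing quadratic costs, and Sun and Lu (2024) did so for smooth, strongly convex costs. Xu (2026) competes with $N$ general policies at regret $O(\sqrt{T\log N})$ on a known system, by simulating each policy under the realized costs and disturbances. An unknown sensor rules out such simulation.

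**Borrowed techniques:** Our upper bounds use the disturbance-response parametrization of Simchowitz et al. (2020), along with their observation that strong convexity squares the effect of estimation error. We also use one-point gradient estimates (Flaxman et al., 2005), occasional paid queries (Cesa-Bianchi et al., 2005), and interleaving to handle delay (Weinberger and Ordentlich, 2002). Our weight update is that of Cesa-Bianchi et al. (2007), and we cancel its variance term against curvature as van Erven and Koolen (2016) do. A similar cancellation underlies the offset analysis of regression (Liang et al., 2015), which Zhang et al. (2024) combine with a joint cover of linear heads and a shared nonlinear representation. Our experts form a cover of that kind.

### 1.2 Contributions

- We give an algorithm whose regret is $\sqrt{T\log|\mathcal F|}$ when the costs have a fixed Hessian. It uses a single trajectory and allows unknown dynamics, partial measurements and adversarial disturbances. If the Hessians vary by $\omega$, it pays an additional $\omega^2T$ without knowing $\omega$.
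- We prove that the term $\omega^2T$ is unavoidable. This is our central result. We construct a sensor under which almost every false decoder is exactly as correlated with the observed cost as it would be if it were true. Each round then tests fewer than $32$ decoders.
- We show that $\sqrt{T\log|\mathcal F|}$ is also necessary, and that order $|\mathcal F|$ rounds suffice for small average regret under any Lipschitz convex costs.

**Theorem 1.1 (Main result, informal).** *Suppose that $T\le|\mathcal F|\le2^T$ and that the dimension may be as large as a constant times $\log T$. Up to factors polynomial in the dimension and $\log T$, the minimax regret is $\sqrt{T\log|\mathcal F|}+\omega^2T$.*

**Notation.** Norms are Euclidean for vectors and spectral for matrices. We write $N=|\mathcal F|\ge2$ and $[N]=\{1,\dots,N\}$. The symbol $\lesssim$ hides a fixed polynomial in $\Psi$, $d$ and $\log T$, where $\Psi$ and $d$ are defined below. Controls, measurements and decoder outputs at times $t\le0$ are zero.

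### 1.3 Problem Formulation

For $t\in[T]$, with $T\ge3$, consider
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_1=w_0,\qquad z_t=Cx_t+e_t .$$
The state, control and measurement have dimension at most $d$. In round $t$ the learner sees an observation $y_t$, chooses $u_t$, and sees the number $\hat c_t=c_t(x_t,u_t)$. It knows $T$, the dimensions, the class $\mathcal F$ and a regularity parameter $\Psi\ge6$.

**Assumption 1.2 (Stability).** $\|A^j\|\le\Psi e^{-j/\Psi}$ for $j\ge0$, and $\|B\|,\|C\|,\|w_t\|,\|e_t\|\le\Psi$.

Let $x_t^0$ and $z_t^0$ be the state and measurement under zero controls. The benchmark consists of the policies
$$u_t^M=\sum_{j\ge0}M_jz^0_{t-j},\qquad \|M_j\|\le\Psi e^{-j/\Psi}.\tag{1}$$
Every stabilizing linear time-invariant controller with access to $z_t$ has this form, for a $\Psi$ determined by its closed loop (Simchowitz et al., 2020).

Since $\sum_{j\ge0}e^{-j/\Psi}\le2\Psi$, we have $\|z_t^0\|\le3\Psi^4$ and $\|u_t^M\|\le6\Psi^6$. The learner chooses controls in the ball $\mathcal U$ of radius $R=12\Psi^6$. All state-control pairs then lie in $\mathcal D=\{\|x\|\le4\Psi^3R\}\times\mathcal U$.

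**Assumption 1.3 (Curvature).** Each $c_t$ is twice continuously differentiable. There are a symmetric matrix $S$ and $\omega\in[0,1]$ such that, on $\mathcal D$,
$$\nabla^2c_t\succeq\operatorname{diag}(0,I/\Psi),\qquad\|\nabla^2c_t-S\|\le\omega .$$
Moreover $|c_t(0)|,\|\nabla c_t(0)\|,\|S\|\le\Psi$.

The case $\omega=0$ includes quadratic regulation and the tracking of adversarial targets.

**Assumption 1.4 (Sensor).** The sequence $(w_t,e_t,c_t)_t$ is chosen in advance, possibly at random. The observation $y_t$ is any randomized function of this sequence and of the past interaction such that $f_\star(y_t)=z_t$, for a fixed $f_\star\in\mathcal F$.

For a control sequence $u\in\mathcal U^T$, let $J(u)$ be the total cost it produces. The regret is
$$\mathrm{Reg}_T=\mathsf E\Big[J(u)-\inf_MJ(u^M)\Big].$$

## 2 Main Results

Section 2.1 splits the gradient of $J$ into a part that can be measured and a part that must be extrapolated. Section 2.2 turns this split into an algorithm. Section 2.3 shows that no algorithm can avoid the extrapolation error. Proofs are in Appendix A.

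### 2.1 A Gradient Decomposition

The function $J$ is convex, so it is natural to estimate its partial gradient $\nabla_tJ$ by perturbing $u_t$. However, the perturbation changes later observations, and false decoders can react to that change arbitrarily. If the learner keeps following them, it measures their reaction along with the gradient. If it stops following them, it measures the gradient at the wrong point. The following lemma relates the two points.

Set $m=\lceil\Psi\log T\rceil$, $\varepsilon=\omega+1/T$ and $U_s=(u_s,\dots,u_{s-m})$, with blocks indexed by $0,\dots,m$.

**Lemma 2.1.** *Fix $(w_t,e_t,c_t)_t$. There are quadratics $q_s(U)=\frac12U^\top HU+\langle l_s,U\rangle+\kappa_s$, with a common symmetric $H$ and $\|H\|,\|l_s\|,|\kappa_s|\lesssim1$, such that for all $u,u'\in\mathcal U^T$:*

*(a) $|c_s(x_s,u_s)-q_s(U_s)|\lesssim\varepsilon$.*

*(b) For $t\le T-m$,*
$$\Big\|\nabla_tJ(u)-P_t-\sum_{0\le k\le j\le m}H_{jk}u_{t+j-k}\Big\|\lesssim\varepsilon,\qquad P_t=\sum_{j=0}^m\Big(l_{t+j,j}+\sum_{k>j}H_{jk}u_{t+j-k}\Big).$$

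*(c) $\|\nabla_tJ(u)\|\lesssim1$ for all $t$, and*
$$J(u)-J(u')\le\sum_{t=1}^T\Big(\langle\nabla_tJ(u),u_t-u_t'\rangle-\frac{\|u_t-u'_t\|^2}{2\Psi}\Big).$$

The vector $P_t$ depends only on controls before time $t$, so an open-loop experiment started at $t$ can measure it. The remaining sum involves only $H$ and the learner's own controls. It can be computed $m$ rounds later.

### 2.2 Warm-Up: Nearly Constant Curvature

We first consider a finite set $\mathcal E$ of at least two experts. Before $u_t$ is chosen, expert $i$ announces $a_t^i\in\mathcal U$, which may depend arbitrarily on the history and on $y_t$.

Let $\xi_t$ have iid coordinates equal to $0$ with probability $2/3$ and to $\pm\sqrt3$ with probability $1/6$ each. Let $\chi_t$ be Bernoulli with mean $\alpha$. Both are drawn afresh after the advice is announced. Set
$$\sigma=(3d)^{-1/2},\quad n_0=\lceil\sqrt T\rceil,\quad T_0=(m+1)n_0,\quad\alpha=\min\{1,\sqrt{\log|\mathcal E|/T}\}.$$

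**Algorithm.**

1. *Estimate the curvature.* Play $u_t=\sigma\xi_t$ for $t\le T_0$. With $\Xi_s=(\xi_s,\dots,\xi_{s-m})$, set
$$\hat H=\frac1{\sigma^2n_0}\sum_{s\in\{m+1,\,2(m+1),\dots,T_0\}}\hat c_s\,(\Xi_s\Xi_s^\top-I).$$
2. *Follow or probe.* For $t>T_0$, let $\bar u_t=\sum_i\mu_t(i)a_t^i$, where $\mu_t$ is uniform for the first $m+1$ of these rounds. If $\chi_s=1$ for some $s\in[t-m,t]$ with $s>T_0$, play $u_t=\sigma\chi_t\xi_t$. Otherwise play $\bar u_t$.
3. *Update.* After round $t+m$, set
$$\hat P_t=\frac{\chi_t\xi_t}{\alpha\sigma}\sum_{j=0}^m\hat c_{t+j},\qquad \hat g_t=\hat P_t+\sum_{0\le k\le j\le m}\hat H_{jk}u_{t+j-k},$$
$$\mu_{t+m+1}(i)=\mu_t(i)\big(1+\eta\langle\hat g_t,\bar u_t-a_t^i\rangle\big).$$

Costs and probes are bounded, so there is a known $\Gamma$ with $1\le\Gamma\lesssim1$ and $\|\hat g_t\|\le\frac\Gamma2(1+\chi_t/\alpha)$. We take $\eta=\alpha/(8\Psi R\Gamma^2)$.

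**Proposition 2.2.** *Fix $(w_t,e_t,c_t)_t$. For every $i\in\mathcal E$, with $a^i=(a_1^i,\dots,a_T^i)$ its realized advice,*
$$\mathsf E[J(u)-J(a^i)]\lesssim\sqrt{T\log|\mathcal E|}+\omega^2T.$$

For a false decoder, $J(a^i)$ says little about the cost of actually following it. The true decoder, however, can subtract the effect of past controls and reproduce $u^M$ whatever the learner does. Pairing each decoder with a grid of linear maps therefore gives the following.

**Theorem 2.3 (Regret bound).** *Under Assumptions 1.2–1.4, an algorithm that does not know $\omega$ achieves*
$$\mathrm{Reg}_T\lesssim\sqrt{T\log N}+\omega^2T.$$

The first term is necessary, by a contextual version of the argument of Shamir (2013).

**Proposition 2.4.** *For $2\le N\le2^T$, there is a class of $N$ decoders such that every algorithm has $\mathrm{Reg}_T\ge c\sqrt{T\log N}$ on some instance with $d=2$ and $\omega=0$. Here $c>0$ is universal.*

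### 2.3 The Price of Varying Curvature

With a linear sensor, varying curvature does not cause linear regret. One might therefore expect a better algorithm to remove the term $\omega^2T$. The next theorem rules this out.

**Theorem 2.5 (Lower bound).** *Let $T\ge200$, $N\ge2$ and $\omega\in(0,1]$. There are a class of $N$ decoders and $N$ instances of dimension $O(\log N)$ satisfying Assumptions 1.2–1.4, on one of which any given algorithm has*
$$\mathrm{Reg}_T\ge\frac{c_\Psi}{\log^4N}\min\big\{\omega^2T,\sqrt{NT}\big\}.$$
*Here $c_\Psi>0$ depends only on $\Psi$. The instances share the same $(A,B,C)$ and the same time-invariant cost. In each of them the disturbances are iid, and $y_t$ is drawn from a fixed kernel given $x_t$.*

Taking $N=T$ shows that no bound of the form $\operatorname{poly}(d,\log N)\,T^{1-c}$ with $c>0$ is possible for any fixed $\omega>0$.

**The system.** Choose unit vectors $\phi_1,\dots,\phi_N\in\mathbb R^n$ with $\langle\phi_i,\phi_j\rangle\le1/32$ for $i\ne j$. By Hoeffding's inequality, normalized random sign vectors have this property with positive probability for $n=\lceil4096\log N\rceil$. Put
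$$\gamma=\min\{\omega/(10\Psi^3R),\ (N/T)^{1/4}\}.$$

The control is $u=(b,v)\in\mathbb R^n\times\mathbb R$. The state is $x=(p,G,k)\in\mathbb R^n\times\mathbb R^{n+1}\times\mathbb R$. We take $A=0$ and $Bu=(b,0,0)$, so $p_t=b_{t-1}$. The disturbance supplies a fresh pair $(G_t,k_t)$. In instance $i$, the vector $G$ is uniform on the unit sphere, and $k\in\{\pm1\}$ satisfies
$$\mathsf E[k\mid G]=\tfrac14\langle G,(1,\phi_i)\rangle .$$
The measurement is $z=(k,1)$, with the constant supplied by $e_t$. The cost is
$$c(x,u)=\|x\|^2+\|u\|^2-v\theta,\qquad\theta=\langle G,h\rangle,\quad h=(1,\gamma p).\tag{2}$$

The learner profits by matching $v$ to $\theta$, and $k$ is a clue to $\theta$. The clue is best when the previous control $b$ points along $\phi_i$.

**The sensor.** Define the following functions of $p$:
$$\rho_j=\tfrac14\big(1+\gamma\langle\phi_j,p\rangle\big)\quad(j\in[N]),\qquad\rho_0=\tfrac14\big(1+\gamma\|p\|/4\big).$$
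They all lie in $(0,1/2]$ for $\|p\|\le R$. The number $\rho_j$ is the strength that the clue would have in instance $j$.

An observation is $y=(p,s,V)$ with $s\in\{\pm1\}$ and $V\in[0,1]$. The decoders are $f_j(y)=(k_j(y),1)$, where
$$k_j(y)=\begin{cases}s&\text{if }V\le\frac12(1+\rho_j/\rho_0),\\-s&\text{otherwise.}\end{cases}$$
For $i\in\{0,\dots,N\}$, let $\mathsf Q_{i,p}$ be the following law of $(\theta,s,V)$. The variable $\theta$ is distributed as $\langle G,h\rangle$, the variable $V$ is uniform and independent of $(\theta,s)$, and
$$\mathsf E[s\mid\theta]=\max\{\rho_0,\rho_i\}\,\theta/\|h\|^2 .$$

**Lemma 2.6.** *For each $i\in[N]$ there is a kernel from $x$ to $y$ with $f_i(y)=z$, under which $(\theta,s,V)\sim\mathsf Q_{i,p}$ in instance $i$ for every fixed $p$ with $\|p\|\le R$. For each such $p$, fewer than $32$ indices $i$ have $\mathsf Q_{i,p}\ne\mathsf Q_{0,p}$, and*
$$\sum_{i=1}^N\mathrm{KL}(\mathsf Q_{0,p}\|\mathsf Q_{i,p})\le2\gamma^2\|p\|^2 .$$

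In words, the sensor publishes a clue $s$ that is slightly stronger than most decoders claim to have. Each decoder weakens $s$ to the strength predicted by its own instance. The learner can tell whether a decoder is true only by aligning $b$ with that decoder's direction.

**Remark 2.7 (A decodable state and quadratic costs).** Move $G_t$ out of the state and into the cost. That is, take $x=z=(p,k,1)$ and $c_t(x,u)=\|x\|^2+\|u\|^2-v\langle G_t,(1,\gamma p)\rangle$, with decoders $(p,k_j(y),1)$. The interaction is unchanged, so the same lower bound holds. The whole state is now decodable, and every cost is a quadratic with Hessian within $\gamma$ of $2I$. In this version the observation is correlated with the current cost function, which Assumption 1.4 permits.

Theorem 2.5 gives nearly linear regret until $T$ is of order $N$. This threshold is the right one.

**Proposition 2.8.** *Under Assumptions 1.2–1.4, there is an algorithm with $\mathrm{Reg}_T\lesssim T(N/T)^{1/6}$. The bound needs only that the costs be convex on $\mathcal D$, with values and Lipschitz constants $\lesssim1$.*

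We can now state the minimax rate. The worst case is over decoder classes of size $N$ and over instances.

**Theorem 2.9 (Minimax regret).** *There is a universal $C_0$ such that, for $T\ge200$, $T\le N\le2^T$, $d\ge C_0\log T$ and $\omega\in[0,1]$, the minimax regret $\mathrm{Reg}_T^\star$ satisfies*
$$c_\Psi\Big(\sqrt{T\log N}+\frac{\omega^2T}{\log^4T}\Big)\le\mathrm{Reg}_T^\star\lesssim\sqrt{T\log N}+\omega^2T .$$

*Proof.* The upper bound is Theorem 2.3. For the lower bound, apply Theorem 2.5 with $T$ decoders and pad the class to size $N$. Then take the larger of this bound and that of Proposition 2.4. ∎

## 3 Discussion

Learning an unknown sensor costs $\log|\mathcal F|$ when the cost has constant curvature, even with a hidden state and adversarial noise. Smoothness and strong convexity do not preserve this guarantee, and the loss is of order $\omega^2$ per round.

Our results have three limitations. The algorithms enumerate the decoders, and that of Theorem 2.3 also enumerates a grid, so they do not have the oracle efficiency of Mhammedi et al. (2020). The upper bounds assume a stable system. Finally, Theorem 2.9 concerns large classes and at least logarithmic dimension. For $\omega>0$, we do not determine the exact rate when $N\ll T$ or when the dimension stays fixed as $T$ grows.

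## A Proofs for Section 2

### A.1 The Gradient Decomposition

*Proof of Lemma 2.1.* For $\zeta=(x,u)$, let $\bar c_s(\zeta)=c_s(0)+\langle\nabla c_s(0),\zeta\rangle+\frac12\zeta^\top S\zeta$. By Taylor's theorem, $|c_s-\bar c_s|\lesssim\omega$ and $\|\nabla c_s-\nabla\bar c_s\|\lesssim\omega$ on $\mathcal D$. Define
$$\tilde x_s=x_s^0+\sum_{j=1}^mA^{j-1}Bu_{s-j},\qquad q_s(U_s)=\bar c_s(\tilde x_s,u_s).$$
The map $U_s\mapsto(\tilde x_s,u_s)$ is affine, and its linear part does not depend on $s$. Hence the $q_s$ have a common Hessian and bounded coefficients. Stability gives $\|x_s-\tilde x_s\|\lesssim1/T$, which proves (a).

Next,
$$\nabla_tJ(u)=\nabla_uc_t(x_t,u_t)+\sum_{j=1}^{T-t}(A^{j-1}B)^\top\nabla_xc_{t+j}(x_{t+j},u_{t+j}).$$
This has norm $\lesssim1$, and the terms with $j>m$ contribute $\lesssim1/T$. In the other terms, replacing $\nabla c_s(x_s,u_s)$ by $\nabla\bar c_s(\tilde x_s,u_s)$ changes the sum by $\lesssim\varepsilon$. The result is the gradient of $\sum_{j=0}^mq_{t+j}(U_{t+j})$ in $u_t$, namely $\sum_j(l_{t+j,j}+\sum_kH_{jk}u_{t+j-k})$. This proves (b).

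Finally, the states are affine in $u$, so Assumption 1.3 gives $\nabla^2J\succeq I/\Psi$ on $\mathcal U^T$. This proves (c). ∎

### A.2 Bounding the Regret

*Proof of Proposition 2.2.* Since $|J|\lesssim T$, we may assume $T_0+m<T$ and $\log|\mathcal E|\le T$.

**Step 1: the curvature estimate.** The coordinates of $\Xi_s$ are independent and have the first four moments of a standard Gaussian. Therefore
$$\mathsf E[q_s(\sigma\Xi_s)(\Xi_s\Xi_s^\top-I)]=\sigma^2H.$$
The $n_0$ windows are disjoint, so these bounded matrices are independent. With Lemma 2.1(a), this gives
$$\mathsf E\|\hat H-H\|^2\lesssim1/n_0+\varepsilon^2.\tag{3}$$

**Step 2: the probes.** Let $\mathcal I=\{T_0+1,\dots,T-m\}$ and $t\in\mathcal I$. Let $\mathcal G_t$ contain everything that precedes the draw of $(\chi_t,\xi_t)$.

Condition on $\mathcal G_t$ and on $\chi_t=1$. The controls $u_t,\dots,u_{t+m}$ are then $\sigma\xi_t,\sigma\chi_{t+1}\xi_{t+1},\dots,\sigma\chi_{t+m}\xi_{t+m}$. They are independent and symmetric, whatever the sensor does. The sum $\sum_{j=0}^mq_{t+j}(U_{t+j})$ is a quadratic polynomial in them with $\mathcal G_t$-measurable coefficients, and its linear coefficient on $u_t$ is $P_t$.

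Multiply this sum by $\xi_t$ and take expectations. The terms of degree zero and two vanish by symmetry, and the other linear terms vanish by independence. Only $\sigma P_t$ remains. By Lemma 2.1(a),
$$\|\mathsf E[\hat P_t\mid\mathcal G_t]-P_t\|\lesssim\varepsilon.\tag{4}$$
The choice of $\Gamma$ also gives $\|\hat g_t\|\le\Gamma/\alpha$ and $\mathsf E[\|\hat g_t\|^2\mid\mathcal G_t]\le\Gamma^2/\alpha$.

**Step 3: the weights.** Let $D_t=\bar u_t-a_t^i$. It is $\mathcal G_t$-measurable, because $\mu_t$ uses only rounds before $t$. For every expert, $|\eta\langle\hat g_t,D_t\rangle|\le2R\eta\Gamma/\alpha\le1/2$. The update preserves total weight by the definition of $\bar u_t$, so each $\mu_t$ is a probability vector.

Along each residue class of $t$ modulo $m+1$, the weight of $i$ starts at $1/|\mathcal E|$ and never exceeds $1$. Using $\log(1+r)\ge r-r^2$ for $|r|\le1/2$,
$$\sum_{t\in\mathcal I}\langle\hat g_t,D_t\rangle\le\frac{(m+1)\log|\mathcal E|}\eta+\eta\sum_{t\in\mathcal I}\|\hat g_t\|^2\|D_t\|^2.$$
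The last term has expectation at most $\frac1{8\Psi}\sum_t\mathsf E\|D_t\|^2$.

By Lemma 2.1(b) and (4), there is a random variable $Z$ with $0\le Z\lesssim\varepsilon+\|\hat H-H\|$ such that
$$\mathsf E\langle\nabla_tJ(u),D_t\rangle\le\mathsf E\langle\hat g_t,D_t\rangle+\mathsf E[Z\|D_t\|].$$
Here the terms involving $u_t,\dots,u_{t+m}$ are compared pathwise, so their dependence on the probes does not matter. Since $Zr-\frac{3r^2}{8\Psi}\le\Psi Z^2$ for all $r$,
$$\sum_{t\in\mathcal I}\mathsf E\Big[\langle\nabla_tJ(u),D_t\rangle-\frac{\|D_t\|^2}{2\Psi}\Big]\le\frac{(m+1)\log|\mathcal E|}\eta+\Psi T\,\mathsf EZ^2.\tag{5}$$

**Step 4: conclusion.** Apply Lemma 2.1(c) with $u'=a^i$. Its summands and those of (5) are $\lesssim1$ in absolute value. They agree unless $t\notin\mathcal I$ or $u_t\ne\bar u_t$. The expected number of such rounds is at most $T_0+m+(m+1)\alpha T$. By (3) and (5),
$$\mathsf E[J(u)-J(a^i)]\lesssim\sqrt T+\alpha T+\frac{\log|\mathcal E|}\alpha+T\Big(\frac1{n_0}+\varepsilon^2\Big).$$
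Substituting $\alpha$, $n_0$ and $\varepsilon$ gives the claim. ∎

*Proof of Theorem 2.3.* An expert consists of $f\in\mathcal F$ and matrices $M'_0,\dots,M'_m,K'_1,\dots,K'_{2m}$ whose entries are multiples of $1/T$ in $[-2\Psi^5,2\Psi^5]$. Its advice is the projection onto $\mathcal U$ of
$$\sum_{j=0}^mM'_jf(y_{t-j})+\sum_{j=1}^{2m}K'_ju_{t-j}.\tag{6}$$
Then $\log|\mathcal E|\lesssim\log N$.

Condition on $(w_t,e_t,c_t)_t$ and fix $M$. Whatever the learner plays,
$$z_s^0=f_\star(y_s)-\sum_{k\ge1}CA^{k-1}Bu_{s-k}.$$
Substitute this into (1) and discard the terms with $j>m$ or $k>m$. The error is $\lesssim1/T$. What remains has the form (6) with $f=f_\star$ and matrices of norm at most $2\Psi^5$. Rounding their entries toward zero adds an error $\lesssim1/T$. Projection does not increase the distance to $u_t^M\in\mathcal U$.

Hence a fixed expert $i$ satisfies $\|a_t^i-u_t^M\|\lesssim1/T$ for all $t$ on every path. By Lemma 2.1(c), $J(a^i)-J(u^M)\lesssim1$. Apply Proposition 2.2, take the infimum over $M$, and remove the conditioning. ∎

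### A.3 The Lower Bound for Varying Curvature

*Proof of Lemma 2.6.* Rotational symmetry gives $\mathsf E[G\mid\theta]=\theta h/\|h\|^2$. In instance $i$, therefore,
$$\mathsf E[k\mid\theta]=\rho_i\theta/\|h\|^2.$$
Under $\mathsf Q_{i,p}$, the independence of $V$ gives
$$\mathsf E[k_i(y)\mid\theta]=\min\{1,\rho_i/\rho_0\}\max\{\rho_0,\rho_i\}\,\theta/\|h\|^2=\rho_i\theta/\|h\|^2.$$
So $(\theta,k)$ and $(\theta,k_i(y))$ have the same law.

Given $x=(p,G,k)$, let the sensor draw $(s,V)$ from $\mathsf Q_{i,p}$ conditioned on $\theta=\langle G,h\rangle$ and on $k_i(y)=k$. Given $\theta$, the latter event has probability at least $1/4$. By construction $f_i(y)=z$, and the equality of laws gives $(\theta,s,V)\sim\mathsf Q_{i,p}$.

We have $\mathsf Q_{i,p}=\mathsf Q_{0,p}$ unless $\langle\phi_i,p\rangle>\|p\|/4$. If $\ell\ge1$ indices satisfy this inequality, then summing over them gives
$$\ell^2/16<\Big\|\sum_i\phi_i\Big\|^2\le\ell+\ell^2/32,$$
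so $\ell<32$. For each of these indices, $0<\rho_i-\rho_0\le3\gamma\|p\|/16$.

For random signs with means $r$ and $r'$, the KL divergence is at most the $\chi^2$ divergence $(r-r')^2/(1-r'^2)$. Since $|\theta|/\|h\|^2\le1$ and $\rho_i\le1/2$,
$$\mathrm{KL}(\mathsf Q_{0,p}\|\mathsf Q_{i,p})\le\tfrac43(\rho_i-\rho_0)^2\le\gamma^2\|p\|^2/16.$$
Summing over the $\ell$ indices proves the lemma. ∎

*Proof of Theorem 2.5.* **Step 1: the assumptions.** Assumption 1.2 is immediate, and Lemma 2.6 gives Assumption 1.4. The quadratic part of (2) has a Hessian $S$ with eigenvalues in $[1,3]$. On $\mathcal D$, the Hessian of the cubic part has norm at most $\gamma(|v|+\|x\|)\le\omega/2$. So Assumption 1.3 holds.

We bound the regret averaged over $i\in[N]$, so we may fix the learner's random bits. The observed cost equals $2+\|p_t\|^2+\|u_t\|^2-v_t\theta_t$. We may therefore reveal $\theta_t$ in its place. Given the past, $(\theta_t,s_t,V_t)$ has law $\mathsf Q_{i,p_t}$.

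**Step 2: low regret requires finding $\phi_i$.** Put
$$\nu=\frac1{n+1},\qquad\lambda=\frac{\nu^2}{64},\qquad\tau_i(p)=\max\{\|p\|/4,\langle\phi_i,p\rangle\}.$$
Since $\mathsf E\theta=0$ and $\mathsf E\theta^2=\nu\|h\|^2$, we have $\mathsf E[\theta\mid s,V]=s\nu(1+\gamma\tau_i(p))/4$. For any choice of $v$, the conditional mean of $v^2-v\theta$ is thus at least $-\lambda(1+\gamma\tau_i(p))^2$. With $T'=T-1$ and $p_1=0$,
$$\mathsf E_iJ(u)\ge2T-\lambda+\mathsf E_i\sum_{t=1}^{T'}\Big[2\|b_t\|^2-\lambda\big(1+\gamma\tau_i(b_t)\big)^2\Big].\tag{7}$$

Let $\psi(r)=2r^2-\lambda(1+\gamma r)^2$. Its minimizer is $\beta=\lambda\gamma/(2-\lambda\gamma^2)\in[\lambda\gamma/2,\lambda\gamma]$, and $\psi(r)-\psi(\beta)\ge(r-\beta)^2$. Consider the policy
$$u_t^\circ=\big(\beta\phi_i,\ \nu(1+\gamma\beta)k_t/8\big).$$
It has the form (1), with $\|M_0\|\le1$ and all other matrices zero. Using $\mathsf E[k\theta]=\nu\rho_i$,
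$$\mathsf E_iJ(u^\circ)=2T-\lambda+T'\psi(\beta)+\beta^2+\lambda\gamma^2\beta^2.\tag{8}$$
The last two terms come from the last and first rounds, and their sum is at most $2\beta^2$.

For any $b$, write $r=\|b\|$ and $\tau=\tau_i(b)\in[0,r]$. Then
$$2r^2-\lambda(1+\gamma\tau)^2-\psi(\beta)\ge(r-\beta)^2+2\lambda\gamma(r-\tau)\ge r^2+\beta^2-2\beta\tau.$$
If $\tau=\langle\phi_i,b\rangle$, the right side equals $\|b-\beta\phi_i\|^2$. If $\tau=r/4$, it is at least $\frac34(r^2+\beta^2)\ge\frac38\|b-\beta\phi_i\|^2$. Subtracting (8) from (7), the regret in instance $i$ is at least
$$\frac38\,\mathsf E_i\sum_{t=1}^{T'}\|b_t-\beta\phi_i\|^2-2\beta^2.\tag{9}$$

**Step 3: $\phi_i$ cannot be found.** Let
$$E_i=\Big\{\sum_{t\le T'}\|b_t-\beta\phi_i\|^2<\beta^2T'/4\Big\}.$$
These events are disjoint because $\|\phi_i-\phi_j\|\ge1$. On each of them, $\sum_{t\le T'}\|b_t\|^2<4\beta^2T'$.

Modify the learner to play $b_t=0$ from the first round in which its running sum of $\|b_t\|^2$ would exceed $4\beta^2T'$. This does not decrease the probability of any $E_i$. For $i\in\{0,\dots,N\}$, let $\mathsf P_i$ be the law of the modified learner's transcript when the triples are drawn from $\mathsf Q_{i,p_t}$. By the chain rule and Lemma 2.6,
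$$\frac1N\sum_{i=1}^N\mathrm{KL}(\mathsf P_0\|\mathsf P_i)\le\frac{8\gamma^2\beta^2T}N\le\frac{8\lambda^2\gamma^4T}N\le\frac18.$$
Pinsker's and Jensen's inequalities now give
$$\frac1N\sum_{i=1}^N\mathsf P_i(E_i)\le\frac1N\sum_{i=1}^N\mathsf P_0(E_i)+\frac14\le\frac1N+\frac14\le\frac34.$$

The same bound holds for the original learner. By (9), its average regret is at least $\beta^2(3T'/128-2)\ge\beta^2T/100$. The theorem follows from $\beta\ge\gamma/(128(n+1)^2)$ and the choices of $\gamma$ and $n$. ∎

### A.4 The Lower Bound for Constant Curvature

*Proof of Proposition 2.4.* Let $K=\lfloor\log_2N\rfloor$, $L=\lfloor T/K\rfloor$ and $\Delta=(400L)^{-1/4}$. Split time into $K$ blocks of length $L$. Leftover rounds reuse the index of the last block. The observation is the block index $j$. For $\varsigma\in\{\pm1\}^K$, the decoder is $f_\varsigma(j)=\varsigma_j\Delta$. Pad this class to size $N$ and draw the true $\varsigma$ uniformly.

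Take $A=0$, $B=0$ and $x_t=(x_t',x_t'')=(\varsigma_j\Delta,\sqrt{1+W_t})$, with $z_t=x_t'$. The $W_t$ are iid with density $\cos^2(\pi w/2)$ on $[-1,1]$. The control is scalar, and the cost is $u^2+(u-x')^2+(x'')^2$. The excess cost over the policy $u=z/2$ is $2(u-\varsigma_j\Delta/2)^2\ge0$.

Fix a block $j$, and condition on the earlier blocks and the learner's random bits. Within the block, the events
$$E_\pm=\Big\{\sum_t(u_t\mp\Delta/2)^2<L\Delta^2/4\Big\}$$
are disjoint, and each implies $\sum_tu_t^2<L\Delta^2$. As in Section A.3, to bound their probabilities we may cap $\sum_tu_t^2$ at $L\Delta^2$.

Changing $\varsigma_j$ shifts the observed cost by $4\Delta|u_t|$. The square root of the density of $W_t$ is absolutely continuous, and its derivative has $L^2$ norm $\pi/2$. So the Hellinger affinity of the two laws in round $t$ is at least $1-\delta_t$, where $\delta_t=2\pi^2\Delta^2u_t^2$.

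If $\sum_t\delta_t\le\delta\le1$ on every path, the affinity of the two transcripts is at least $1-\delta$. This follows by induction on the number of rounds, since $(1-\delta_1)(1-\delta+\delta_1)\ge1-\delta$. Here $\delta=2\pi^2L\Delta^4<1/20$, so the total variation distance is at most $\sqrt{1-(1-\delta)^2}<1/2$.

Thus $E_{\varsigma_j}$ fails with probability at least $1/4$, and the block contributes at least $L\Delta^2/8=\sqrt L/160$. The total is at least $\sqrt{KT/2}/160$. ∎

### A.5 General Convex Costs

*Proof of Proposition 2.8.* Fix $(w_t,e_t,c_t)_t$ and let $\epsilon=(N/T)^{1/6}$. The claim is trivial unless $\epsilon\le1/2$. We use three standard facts.

1. With $N$ arms, $K$ rounds and losses in $[0,1]$, Exp3 with mixing rate $\epsilon$ draws each arm with probability at least $\epsilon/N$. Its expected regret to any fixed arm is at most $2\epsilon K+N\log N/\epsilon$ (Auer et al., 2002, Theorem 3.1). For a fixed arm, the same proof covers adaptively chosen losses.
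2. If $W$ is uniform on the unit sphere of $\mathbb R^D$, then $\mathsf E[D\,\ell(M+\delta W)W/\delta]=\nabla\ell^\delta(M)$, where $\ell^\delta$ is the average of $\ell$ over a ball of radius $\delta$ (Flaxman et al., 2005).
3. On a convex set of diameter $\Lambda$, projected gradient descent with step $\eta'$ and arbitrary vectors $g_k$ satisfies $\sum_k\langle g_k,M^{(k)}-M\rangle\le\Lambda^2/(2\eta')+\frac{\eta'}2\sum_k\|g_k\|^2$ for every $M$ in the set (Zinkevich, 2003).

**Identification.** Play $\sigma\xi_t$ for $\lceil\epsilon^{-4}\rceil$ windows of $m+1$ rounds. For each $f$ and $j\in[m]$, let $\hat Y_j^f$ be the average of $f(y_s)\xi_{s-j}^\top/\sigma$ over the last rounds $s$ of these windows. Up to a truncation error $\lesssim1/T$, the terms for $f_\star$ are bounded and independent with mean $CA^{j-1}B$. Hence
$$Z=1/T+\max_j\|\hat Y_j^{f_\star}-CA^{j-1}B\|\quad\text{satisfies}\quad\mathsf EZ\lesssim\epsilon^2.$$
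Define $\hat z_t^f=f(y_t)-\sum_{j=1}^m\hat Y_j^fu_{t-j}$. Then $\|\hat z_t^{f_\star}-z_t^0\|\lesssim Z$ under any controls.

**Control.** Let $\mathcal M\subset\mathbb R^D$ be the convex set of policies (1) with $M_j=0$ for $j>m$. Its dimension and diameter are $\lesssim1$, and restricting the benchmark to it costs $\lesssim1$. Put $\delta=\epsilon/(m+1)$. Policies within distance $\delta$ of $\mathcal M$ have controls in $\mathcal U$.

Split the remaining time into $K$ blocks of length $L=\lceil(m+1)/\epsilon\rceil$, and play zero in any leftover rounds. Let $\ell_k(M)$ be the average cost over the last $L-m$ rounds of block $k$ when $M$ is run from time $1$. These functions are fixed in advance, convex, bounded and Lipschitz.

Keep an iterate $M^f\in\mathcal M$ for each decoder. In block $k$, draw $f$ from the Exp3 distribution $\pi_k$ and draw a unit vector $W_k$ uniformly. Run $M^f+\delta W_k$ on $\hat z^f$, projecting the controls onto $\mathcal U$. Let $\hat\ell_k$ be the average observed cost over the last $L-m$ rounds. Give $\hat\ell_k$, rescaled to $[0,1]$, to Exp3. Update $M^f$ by a projected gradient step with the vector $D\hat\ell_kW_k/(\delta\pi_k(f))$, and leave the other iterates unchanged.

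**Analysis.** When $f_\star$ is drawn, stability gives $|\hat\ell_k-\ell_k(M^{f_\star}+\delta W_k)|\lesssim Z$. By fact 2, the update vector of $f_\star$ has conditional mean within $\lesssim Z/\delta$ of $\nabla\ell_k^\delta(M^{f_\star})$. Its conditional second moment is $\lesssim N/(\epsilon\delta^2)$. Also $|\ell_k^\delta-\ell_k|\lesssim\delta$. Facts 1 and 3, with $\eta'=\delta\sqrt{\epsilon/(KN)}$, give for every $M\in\mathcal M$
$$\mathsf E\sum_k\big(\hat\ell_k-\ell_k(M)\big)\lesssim\epsilon K+\frac{N\log N}\epsilon+\frac1\delta\sqrt{\frac{KN}\epsilon}+\frac{K\,\mathsf EZ}\delta .$$
Multiply by $L-m$ and use $KL\le T$ and $N=\epsilon^6T$. Every term becomes $\lesssim\epsilon T$. The identification phase, the first $m$ rounds of each block and the leftover rounds add $\lesssim\epsilon^{-4}+mK+L\lesssim\epsilon T$. ∎
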